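# The Bahadur–Kiefer remainder of the least absolute deviation estimator under sequential designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the worst almost sure order of the Bahadur–Kiefer remainder of the least absolute deviation estimator when bounded regressors may depend on earlier responses. The errors are i.i.d. with a smooth positive density at their median. The bound of Arcones (1998), with its factor $(\log n)^{3/4}$, extends to all such designs that satisfy the Lai–Wei eigenvalue condition. If there are at least two parameters and the errors are not double exponential, this bound is attained along a subsequence. The design that attains it looks only at differences between replicates, so it does so at every value of the parameter. If, in addition, the error distribution function departs from its tangent at the median at the exact order $1+\alpha\ge2$, then $(\log\lambda_{\max})^{1+1/\alpha}=o(\lambda_{\min})$ is the sharp eigenvalue condition for the remainder to tend to zero.

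*Key words and phrases:* Least absolute deviation, Bahadur–Kiefer representation, sequential design, martingales, empirical processes.

## 1. Introduction

Let

$$Y_j=x_j'\beta+U_j,\qquad j\ge1,\tag{1.1}$$

where $x_j,\beta\in\mathbb R^p$ and the errors $U_j$ are i.i.d. with distribution function $F$, median zero and density $f>0$ at zero. Let $\hat\beta_n$ be any least absolute deviation (LAD) estimator, that is, any minimizer of $\sum_{j\le n}|Y_j-x_j'b|$. Put

$$V_n^2=\sum_{j=1}^nx_jx_j',\qquad z_j=V_n^{-1}x_j,\qquad a_n=\Big(\sum_{j=1}^n|z_j|^3\Big)^{-1/2},\qquad d_n=\max_{j\le n}|z_j|,$$

and let $\lambda_n$ and $\Lambda_n$ be the smallest and largest eigenvalues of $V_n^2$. The Bahadur–Kiefer remainder is

$$R_n=2fV_n(\hat\beta_n-\beta)-\sum_{j=1}^n\operatorname{sign}(U_j)z_j.\tag{1.2}$$

For the sample median, its exact almost sure order is $n^{-1/4}(\log\log n)^{3/4}$ (Kiefer (1967)). For nonrandom designs, Arcones (1998) proved under mild conditions that $a_n|R_n|=O_{\mathrm P}(1)$ and

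$$|R_n|=O\big(a_n^{-1}(\log n)^{3/4}+d_n\log n\big)\quad\text{a.s.}\tag{1.3}$$

Under further conditions he obtained the order $a_n^{-1}(\log\log n)^{3/4}$. Related bounds for nonrandom designs are in Babu (1989), He and Shao (1996) and Wu (2007). Knight (1997) gave second order representations for stationary autoregressions.

The hypotheses behind (1.3) do not require $n^{-1}V_n^2$ to converge. This is the generality needed for a *sequential design*, in which $x_j$ is a measurable function of $Y_1,\dots,Y_{j-1}$. For such designs, Lai and Wei (1982) proved that least squares is strongly consistent on the event

$$\Omega_0=\{\lambda_n\to\infty,\ \log\Lambda_n=o(\lambda_n)\},$$

and showed by an example that $o$ cannot be replaced by $O$. Khamaru *et al.* (2021) and Lattimore (2023) proved logarithmic lower bounds for the estimation error. These are first order results. We know of no second order theory for the LAD estimator in this generality.

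We prove three results for bounded sequential designs, under condition (B.1) below. The lower bounds also require that $p\ge2$ and that $F$ is not double exponential.

1. The bound (1.3) holds on $\Omega_0$, and its factor $(\log n)^{3/4}$ cannot be reduced. There is a design with $\lambda_n\ge n^{1-\epsilon}$ for which $a_n|R_n|$ is almost surely of order $(\log n)^{3/4}$ along a nonrandom subsequence. In particular, $a_n|R_n|$ is not bounded in probability.

2. Suppose that $F(c)-1/2-fc$ has exact order $|c|^{1+\alpha}$, and let $L_n=\log(\Lambda_n/\lambda_n)+\log\log\lambda_n$. In terms of the eigenvalues, the worst order of $|R_n|$ is $\Gamma(L_n,\lambda_n)$, where
$$\Gamma(L,\lambda)=(L/\lambda)^{1/4}(\log\log\lambda)^{1/2}+L^{1/2}(L/\lambda)^{\alpha/2}.\tag{1.4}$$
This order is attained for every regular growth rate of $L_n$ strictly between $\log\log\lambda_n$ and $\lambda_n$, already in straight line regression.

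3. For the same errors, $R_n\to0$ when $(\log\Lambda_n)^{1+1/\alpha}=o(\lambda_n)$, and $o$ cannot be replaced by $O$. The exponent is $3/2$ for normal, logistic and Cauchy errors. It is $2$ when the density has nonzero slope at the median. Thus the Lai–Wei condition gives consistency of the LAD estimator, but not $R_n\to0$.

The designs in the lower bounds are *invariant*: for each sequence of errors, they produce the same points whatever $\beta$ is. They may depend on $F$. For normal errors, the standardized least squares estimator is exactly normal under these designs. In contrast, the design in result 1 moves the LAD estimator by the order of $(\log n)^{1/2}$ standard errors, for every $\beta$. We also show that the double exponential law has to be excluded from result 1. We do not determine the constants, and we claim no lower bound for nonrandom designs.

The upper bounds use chaining with Freedman's (1975) inequality, in the manner of van de Geer (1995). The particular point here is to chain in the Euclidean metric, after truncating $x_j's$ near zero. The lower bounds start from the mechanism in the example of Lai and Wei (1982), in which the design points settle at a place determined by past errors. We choose that place digit by digit, as in feedback coding (Horstein (1963)). Designs driven by ancillary statistics have been used for another purpose by Lane (2020).

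Throughout, $p$ is fixed and $|x_j|\le1$. We write $\hat b_n=\hat\beta_n-\beta$. Constants denoted by $C$ may change from line to line. Since $\sum_{j\le n}|z_j|^2=p$,

$$\max(d_n^3,n^{-1/2})\le a_n^{-2}\le pd_n\le p\lambda_n^{-1/2}.\tag{1.5}$$

## 2. The strong Bahadur–Kiefer representation for sequential designs

We assume the following condition, for some $\alpha\ge1$.

**(B.1)** $F$ has a density near $0$, which is continuous at $0$ with value $f>0$, and
$$r(c):=F(c)-1/2-fc=O(|c|^{1+\alpha})\quad\text{as }c\to0.$$

For $\alpha=1$ this is condition (A.1) of Arcones (1998). Put

$$\theta_n=p^{-1}\lambda_n^{1/2}a_n^{-2},\qquad H_n=\log(1/\theta_n)+\log\log\lambda_n.$$

By (1.5), $\theta_n\le\lambda_n^{1/2}d_n\le1$.

**THEOREM 2.1.** *Assume* (B.1). *For any sequential design with $|x_j|\le1$, almost surely on $\Omega_0$, we have $|V_n\hat b_n|=O(L_n^{1/2})$ and*

$$|R_n|=O\big(a_n^{-1}L_n^{1/4}H_n^{1/2}+d_n\log(1/d_n)+d_n^\alpha L_n^{(1+\alpha)/2}\big).\tag{2.1}$$

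*In particular,* (1.3) *holds on $\Omega_0$, and so does*

$$|R_n|=O(\Gamma(L_n,\lambda_n)).\tag{2.2}$$

If $\Lambda_n/\lambda_n$ is bounded, as it is when $p=1$, then (2.2) gives Kiefer's order $\lambda_n^{-1/4}(\log\log\lambda_n)^{3/4}$. No convergence of the design is needed for this.

For a bounded measurable function $g(x,u)$, let

$$M_n(g)=\sum_{j=1}^n\Big(g(x_j,U_j)-\int g(x_j,u)\,dF(u)\Big),\qquad Q_n(g)=\sum_{j=1}^n\int g(x_j,u)^2\,dF(u).$$

**LEMMA 2.1.** *For each integer $l\ge1$, let $\mathcal G_l$ be a nonrandom class of at most $e^{C_0l}$ such functions. There is $C=C(C_0)$ such that, with probability one, the following holds for all large $l$. If $g\in\mathcal G_l$, $n\ge1$, $|\log\sigma|\le e^l$, $|\log\kappa|\le e^l$, and*

$$Q_n(g)\le\sigma^2,\qquad \max_{j\le n}\sup_u|g(x_j,u)|\le\kappa,$$

*then $|M_n(g)|\le C(\sigma l^{1/2}+\kappa l)$.*

**PROOF.** Round $\sigma$ and $\kappa$ up to integer powers of $e$. This leaves $O(e^{2l})$ pairs. Fix a pair, and replace $g(x,\cdot)$ by zero whenever its supremum norm exceeds $\kappa$. Then $M_n(g)$ is a martingale with increments bounded by $2\kappa$. Freedman's inequality gives

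$$\mathrm P\{|M_n(g)|\ge y\text{ and }Q_n(g)\le\sigma^2\text{ for some }n\}\le2\exp\Big(-\frac{y^2}{2\sigma^2+4\kappa y}\Big).$$

For $y=C(\sigma l^{1/2}+\kappa l)$ with $C\ge1$, this is at most $2e^{-Cl/8}$. Take $C$ large, sum over $g,\sigma,\kappa$ and $l$, and apply the Borel–Cantelli lemma. □

Fix $\delta\in(0,1/2]$ such that the density is at most $2f$ on $[-4\delta,4\delta]$. Let $\Delta(u,c)=\operatorname{sign}(u-c)-\operatorname{sign}(u)$, and define

$$\Psi_n(b)=\sum_{j=1}^nx_j\operatorname{sign}(U_j-x_j'b),\qquad S_n=\Psi_n(0),$$

$$W_n(b)=\sum_{j=1}^nx_j\big(\Delta(U_j,x_j'b)+2F(x_j'b)-1\big),\qquad D_n(b)=W_n(b)-2\sum_{j=1}^nx_jr(x_j'b).$$

Then

$$\Psi_n(b)=S_n-2fV_n^2b+D_n(b).\tag{2.3}$$

**LEMMA 2.2.** *Assume* (B.1). *Almost surely on $\{\lambda_n\to\infty\}$, for all large $n$ and all $1\le\tau\le\delta\lambda_n^{1/2}$,*

$$\sup_{|V_nb|\le\tau}|V_n^{-1}W_n(b)|\le C\big(a_n^{-1}(\tau H_n)^{1/2}+d_n\log(1/d_n)\big),\tag{2.4}$$

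$$\sup_{|V_nb|\le\tau}|V_n^{-1}(D_n(b)-W_n(b))|\le Cd_n^\alpha\tau^{1+\alpha}.\tag{2.5}$$

**PROOF.** Since $|x_j'b|\le\tau|z_j|\le\delta$, the left side of (2.5) is at most $C\tau^{1+\alpha}\sum_j|z_j|^{2+\alpha}$. This proves (2.5).

To prove (2.4), we drop the subscript $n$ from $\lambda,d,\theta,H$. Let $\gamma$ be the integer power of $2$ with $\tau\lambda^{-1/2}\le\gamma<2\tau\lambda^{-1/2}$. The set $E=\{s:|V_ns|^2\le\lambda\}$ lies in the unit ball, and the left side of (2.4) is at most

$$\lambda^{-1/2}\sup_{s,t\in E}\big|M_n\big((x's)\Delta(u,\gamma x't)\big)\big|.\tag{2.6}$$

*Approximations.* For each integer $l\ge1$, fix an $e^{-l}$-net of the unit ball, contained in the ball, with at most $(3e^l)^p$ points. Put $l_0=\lceil2H\rceil$ and $l_h=2^hl_0$. If $\bar s$ is a point of the net of level $l_h$ nearest to $s$, set

$$s_h(x)=(x'\bar s)\,I\{|x'\bar s|>2e^{-l_h}\}.$$

For $|x|\le1$ we have $|s_h(x)|\le1$ and

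$$|s_h(x)-x's|\le\min(3e^{-l_h},|x's|).$$

Moreover, $s_h(x)=0$ unless $|x's|>e^{-l_h}$. Put $s_{-1}=0$ and $\dot s_h=s_h-s_{h-1}$, so that $\sum_{h\ge0}\dot s_h(x)=x's$ uniformly in $|x|\le1$.

Let $\eta_0=1$ and $\eta_h=e^{-l_h/4}$ for $h\ge1$. Since $e^{-l_0/2}\le\theta$,

$$|\dot s_h(x)|\le2|x's|\quad(h\ge0),\qquad |\dot s_h(x)|\le6\theta\eta_h\quad(h\ge1).\tag{2.7}$$

For $s\in E$ we have $|x_j's|\le\lambda^{1/2}|z_j|$ and $\sum_{j\le n}(x_j's)^2\le\lambda$. Hence

$$\max_{j\le n}|\dot s_h(x_j)|\le\kappa_h:=6\lambda^{1/2}d\,\eta_h,\qquad\#\{j\le n:\dot s_h(x_j)\ne0\}\le\lambda e^{2l_h}.\tag{2.8}$$

Define $t_k$ and $\dot t_k$ from $t$ in the same way.

*The chain.* Let $k(h)$ be the least $k$ with $l_k\ge2l_h+\log\lambda$. Then $k(h)>h$ and $l_{k(h)}\le4l_h+2\log\lambda$. Put

$$g_{hk}(x,u)=\dot s_h(x)\big(\Delta(u,\gamma t_k(x))-\Delta(u,\gamma t_{k-1}(x))\big),$$

$$g_h^*(x,u)=2|\dot s_h(x)|\,I\{|u-\gamma t_{k(h)}(x)|\le3\gamma e^{-l_{k(h)}}\}.$$

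Since $\Delta(u,0)=0$,

$$\Big|\dot s_h(x)\Delta(u,\gamma x't)-\sum_{k=0}^{k(h)}g_{hk}(x,u)\Big|\le g_h^*(x,u).\tag{2.9}$$

Each $g_{hk}$ or $g_h^*$ is determined by $\gamma$, at most four net points, and their levels. Let $\mathcal G_l$ consist of all functions of these two forms with levels at most $l$ and $\gamma=2^{-i}$, $0\le i\le e^l$. This is a nonrandom class of at most $e^{C_0l}$ functions. For $l\ge l_0$ we have $\log\lambda\le e^{l/2}$ and $\log(1/\theta)\le l$. Therefore $g_{hk}\in\mathcal G_{l_{h\vee k}}$ and $g_h^*\in\mathcal G_{l_{k(h)}}$, and for large $n$ the values of $\sigma,\kappa$ used below lie in the range allowed in Lemma 2.1. Also, $l_0\to\infty$.

We claim that

$$Q_n(g_{hk})\le8f\gamma\sum_{j\le n}\dot s_h(x_j)^2|\dot t_k(x_j)|\le C\gamma\lambda\theta\,\eta_{h\vee k}.$$

For $h=k=0$, the sum is at most $8\lambda^{3/2}a_n^{-2}=8p\lambda\theta$. In the other cases, apply the second bound in (2.7) to one factor of index $h\vee k$. Apply the first bound to the other two factors, and use the Cauchy–Schwarz inequality. This proves the claim. Lemma 2.1 now gives

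$$|M_n(g_{hk})|\le C\big((\gamma\lambda\theta\,\eta_{h\vee k}l_{h\vee k})^{1/2}+\kappa_hl_{h\vee k}\big).$$

By (2.8) and the choice of $k(h)$,

$$\sum_{j\le n}\int g_h^*(x_j,u)\,dF(u)\le C\kappa_h,\qquad Q_n(g_h^*)\le C\kappa_h^2.$$

So every $g$ with $|g|\le g_h^*$ satisfies $|M_n(g)|\le|M_n(g_h^*)|+C\kappa_h\le C\kappa_hl_{k(h)}$.

Summing these estimates by means of (2.9), we bound the supremum in (2.6) by

$$C(\gamma\lambda\theta)^{1/2}\sum_{i\ge0}(2i+1)(\eta_il_i)^{1/2}+C\sum_{h\ge0}(h+3)\kappa_hl_{k(h)}
\le C(\gamma\lambda\theta H)^{1/2}+C\lambda^{1/2}d\,(H+\log\lambda).$$

Finally, $\gamma\theta\le2\tau a_n^{-2}$, and (1.5) gives $H+\log\lambda\le C\log(1/d)$. □

Since $\theta\log(1/\theta)$ is bounded on $(0,1]$, we have

$$a_n^{-2}H_n\le C\lambda_n^{-1/2}\log\log\lambda_n.\tag{2.10}$$

On $\Omega_0$ we also have $d_n^2L_n\to0$. Hence, almost surely on $\Omega_0$, for every $T<\infty$,

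$$\sup_{|V_nb|\le\tau}|V_n^{-1}D_n(b)|=o(\tau)\quad\text{uniformly in }1\le\tau\le TL_n^{1/2}.\tag{2.11}$$

**PROOF OF THEOREM 2.1.** The variables $\operatorname{sign}(U_j)$ are symmetric signs. For fixed $\eta,y>0$, Theorem 1 of Abbasi-Yadkori *et al.* (2011) states that, with probability at least $1-e^{-y}$,

$$S_n'(V_n^2+\eta I)^{-1}S_n\le\log\det(I+\eta^{-1}V_n^2)+2y\quad\text{for all }n.$$

Apply this with $\eta=2^i$ and $y=2\log i$, and use the Borel–Cantelli lemma. Choosing $i$ with $2^i\le\lambda_n<2^{i+1}$, we obtain $|V_n^{-1}S_n|=O(L_n^{1/2})$.

By (2.3) and (2.11), if $T$ is large, then eventually $b'\Psi_n(b)<0$ whenever $|V_nb|=TL_n^{1/2}$. The vector $-\Psi_n(b)$ is a subgradient of the convex function $\sum_j|U_j-x_j'b|$. So all minimizers lie within this ellipsoid. Thus $|V_n\hat b_n|=O(L_n^{1/2})$ and $\hat b_n\to0$.

With probability one, no $b$ with $|b|\le\delta$ satisfies $U_j=x_j'b$ for $p+1$ indices. Indeed, among any $p+1$ indices there is one whose $x_j$ is a linear combination of the earlier ones. Its error would have to equal a number in $[-\delta,\delta]$ determined by the past, which has probability zero. The subgradient condition at $\hat b_n$ therefore gives $|V_n^{-1}\Psi_n(\hat b_n)|\le pd_n$. By (2.3),

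$$|R_n-V_n^{-1}D_n(\hat b_n)|\le pd_n\quad\text{for large }n.\tag{2.12}$$

Now (2.1) follows from Lemma 2.2.

By (1.5), $L_n$, $H_n$ and $\log(1/d_n)$ are $O(\log n)$. Since $d_n^2L_n\to0$, the last term of (2.1) is $O(d_nL_n)$. This gives (1.3). The bound (2.2) follows from (2.1), (2.10) and $d_n\le\lambda_n^{-1/2}$. □

## 3. Invariant designs which attain the bounds

We use two more conditions.

**(B.2)** $F$ is not the double exponential law, whose density is $fe^{-2f|u|}$.

**(B.3)** $\liminf_{c\downarrow0}|r(c)|/c^{1+\alpha}>0$.

**THEOREM 3.1.** *Assume* (B.1) *and* (B.2). *Let $p\ge2$ and $0<\epsilon<1/4$. There are an invariant design, with $|x_j|\le1$ and $\lambda_n\ge n^{1-\epsilon}$ for all large $n$, and nonrandom integers $n_i\uparrow\infty$, such that for every $\beta$, with probability one,*

$$\liminf_{i\to\infty}\frac{a_{n_i}|R_{n_i}|}{(\log n_i)^{3/4}}>0,\qquad\liminf_{i\to\infty}\frac{|V_{n_i}\hat b_{n_i}|}{(\log n_i)^{1/2}}>0.\tag{3.1}$$

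For this design, (1.5) gives $d_n\le n^{-3/8}$ and $a_nd_n\le n^{-1/8}$ for large $n$. So Theorem 2.1 yields

$$0<\limsup_{n\to\infty}a_n(\log n)^{-3/4}|R_n|<\infty\quad\text{a.s.}$$

Every realization of the design satisfies the hypotheses of Theorems 2.3 and 3.1 of Arcones (1998). If the same points were used again with new errors, $a_n|R_n|$ would be bounded in probability.

**THEOREM 3.2.** *Assume* (B.1)–(B.3), *and let $p\ge2$. Let $\phi$ be a positive nondecreasing function with $\phi(t)/t\downarrow0$ and $\phi(t)/\log\log t\to\infty$. There is an invariant design with $|x_j|\le1$ such that for every $\beta$, with probability one, $\lambda_n\to\infty$, $L_n=O(\phi(\lambda_n))$ and*

$$0<\limsup_{n\to\infty}\frac{|R_n|}{\Gamma(\phi(\lambda_n),\lambda_n)}<\infty.$$

*For $p=2$, the design has the form $x_j=\frac12(1,u_j)'$ with $|u_j|\le1$.*

For example, take $\phi(t)=\log(e+t)$. Among designs in which $\Lambda_n$ is bounded by a power of $\lambda_n$, the worst order is $\lambda_n^{-1/4}(\log\lambda_n)^{1/4}(\log\log\lambda_n)^{1/2}$. The choice $\phi(t)=t^{\alpha/(1+\alpha)}$ gives $\Gamma(\phi(t),t)\ge1$. Together with (2.2), it yields the following.

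**COROLLARY 3.1.** *Under* (B.1), *for any sequential design with $|x_j|\le1$, $R_n\to0$ almost surely on the event*

$$\{\lambda_n\to\infty,\ (\log\Lambda_n)^{1+1/\alpha}=o(\lambda_n)\}.$$

*If also $p\ge2$ and* (B.2), (B.3) *hold, this becomes false when $o$ is replaced by $O$, even for invariant designs.*

The idea of the construction is as follows. When almost all observations are taken at $(1,u_*)'$, an observation at $(1,u)'$ enters the estimate of the slope through the regressor $u-u_*$. By choosing $u_*$ later, we can choose the sign of this regressor after seeing the response. Each such choice costs a constant factor in $\Lambda_n/\lambda_n$, so we can afford of the order of $\log n$ choices. Some of them push the estimator in one direction. The others align the local fluctuations of $\Psi_n$ at the place to which it has been pushed.

We first construct the rules for choosing the signs. For a sample $U_1,\dots,U_m$ from $F$, let $\tilde U$ be its median, and put

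$$Z=m^{-1/2}\sum_{i=1}^m\operatorname{sign}(U_i),\qquad G(c)=\sum_{i=1}^m\big(\Delta(U_i,c)+2F(c)-1\big).$$

The usual maximal inequality for the empirical process gives, for every interval $J\subset[-\delta,\delta]$,

$$E\sup_{c,c'\in J}|G(c)-G(c')|^2\le Cm|J|.\tag{3.2}$$

A *sign rule* is a sequence of functions $\sigma=\sigma_m(U_1,\dots,U_m)\in\{-1,1\}$ which are unchanged when a constant is added to all their arguments. It can be computed from $m$ responses at one design point without knowing $\beta$.

**LEMMA 3.1.** *Assume* (B.1) *and* (B.2).

(i) *There is a sign rule such that, as $m\to\infty$, $E[\sigma Z]\to\mu>0$ and $m^{-1/4}E[\sigma G(\sigma\tau m^{-1/2})]\to0$ for every $\tau>0$.*

(ii) *For each $\tau>0$ there is a sign rule such that $E[\sigma Z]\to0$ and $m^{-1/4}E[\sigma G(\sigma\tau m^{-1/2})]\to\nu>0$.*

**PROOF.** There is a smooth function $\psi$ with compact support such that

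$$E[\psi(U_1)\operatorname{sign}(U_1)]-(2f)^{-1}E[\psi'(U_1)]>0.\tag{3.3}$$

Otherwise the law $P$ of $U_1$ would satisfy $P'=-2f\operatorname{sign}(u)P$ in the sense of distributions. Then $P'$ would be a finite measure, so $P$ would have a density. The equation would force this density to be $fe^{-2f|u|}$, contrary to (B.2).

Put

$$T=m^{-1/2}\sum_i\big(\psi(U_i)-E\psi(U_1)\big)-(2f)^{-1}E[\psi'(U_1)]Z.$$

By the Lindeberg theorem and the tightness of the local empirical process,

$$\big(Z,\ T,\ m^{-1/4}G(m^{-1/2}\,\cdot\,)\big)\xrightarrow{d}(Z_0,\ T_0,\ 2f^{1/2}\mathbb B),$$

with the topology of uniform convergence on compact sets in the last coordinate. Here $\mathbb B$ is a two-sided Brownian motion. It is independent of the centered normal vector $(Z_0,T_0)$, because the cross covariances are $O(m^{-1/4})$. By (3.3), $E[Z_0T_0]>0$. We also have $m^{1/2}\tilde U=Z/(2f)+o_{\mathrm P}(1)$. The variables whose means appear in the lemma have bounded second moments, so their means converge whenever their laws do.

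(i) Let $\sigma=1$ if $\sum_i(\psi(U_i-\tilde U)-E\psi(U_1))\ge0$, and $\sigma=-1$ otherwise. By Taylor's formula, this sum is $m^{1/2}(T+o_{\mathrm P}(1))$. So $\sigma$ converges, jointly with the variables above, to $\operatorname{sign}(T_0)$. We have $\mu=E[Z_0\operatorname{sign}(T_0)]>0$. The second limit is zero by independence.

(ii) Put $h=\tau m^{-1/2}$. Let $\sigma=1$ if

$$\sum_i\big(\operatorname{sign}(U_i-\tilde U-h)+\operatorname{sign}(U_i-\tilde U+h)-2\operatorname{sign}(U_i-\tilde U)\big)\ge0,$$

and $\sigma=-1$ otherwise. By (B.1), this sum equals $G(\tilde U+h)+G(\tilde U-h)-2G(\tilde U)+O_{\mathrm P}(1)$. Let $g=Z_0/(2f)$ and $\chi=I_{(0,\tau]}-I_{(-\tau,0]}$. Then $\sigma$ converges jointly to

$$\sigma_0=\operatorname{sign}\int\chi(t-g)\,d\mathbb B(t).$$

Given $Z_0$, this is a symmetric sign, so $E[\sigma_0Z_0]=0$. Also,

$$\sigma_0\mathbb B(\sigma_0\tau)=\tfrac12\big(\mathbb B(\tau)-\mathbb B(-\tau)\big)+\tfrac12\sigma_0\int\chi\,d\mathbb B.$$

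Conditioning on $g$, and then using Plancherel's identity, we obtain

$$\nu=\Big(\frac f{\pi\tau}\Big)^{1/2}E\int\chi(t)\chi(t-g)\,dt
=\Big(\frac f{\pi\tau}\Big)^{1/2}\frac1{2\pi}\int|\hat\chi(\xi)|^2e^{-\xi^2/(8f^2)}\,d\xi>0.\qquad\square$$

It suffices to construct the designs for $p=2$. For larger $p$, follow each observation by one at each of the other $p-2$ coordinate vectors. The minimization then separates into blocks. The norms of $R_n$ and $V_n\hat b_n$ can only increase, while $n$, $\lambda_n$ and $a_n$ change by bounded factors.

We will use points of norm at most $2$, to be halved at the end. Halving divides the eigenvalues by $4$ and leaves $z_j$, $R_n$ and $V_n\hat b_n$ unchanged.

Fix a small $q\in(0,1/10)$. The design is built in stages. Suppose that the earlier stages used $n_0$ observations. The next stage has three parts.

**(a)** Observe alternately at $(1,1)'$ and $(1,0)'$. Stop when each has received $N$ observations, counting part (a) of all stages so far. The number $N$ will satisfy $N\ge N_*:=\exp\exp(n_0+1)$.

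**(b)** Put $u_1=0$. For $k=1,\dots,K$, take a group of $m_k$ observations at $\rho_k(1,u_k)'$, where $0<\rho_k\le1$. Apply a sign rule to this group to obtain $\sigma_k$, and put $u_{k+1}=u_k-\sigma_kq^k$.

**(c)** Let $u_*=u_{K+1}$, and let $n'$ be the total number of observations so far. Take $K^2n'$ more at $(1,u_*)'$.

The numbers $K,m_k,\rho_k$ will be functions of $N$, with $K\ge\log\log N$ for large $N$. The choice of $N$ will use only differences between replicates, so the design is invariant.

From now on, $n=(K^2+1)n'$ is the end of a stage, and limits are taken along the stages. We write $O(q)$ for a quantity bounded by $Cq$ in all large stages, with $C$ depending only on $F$. The notation $O(q^{1/2})$ is used in the same way. Let $Z_k$ and $G_k$ be $Z$ and $G$ computed from the errors of group $k$.

We record two probabilistic facts.

- Whether an observation belongs to part (a) is decided before it is made. So the errors of part (a) at each of its two points form an i.i.d. sequence from $F$. Given the past at the end of part (a), the groups are independent samples from $F$.
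- In stage $i$ we have $\log\log N\ge2^{i-1}$. So an estimate which fails with conditional probability $O((\log\log N)^{-1/2})$ holds almost surely in all large stages. In particular, by Chebyshev's inequality,
$$K^{-1}\sum_{k=1}^K(\xi_k-E[\xi_k\mid N])\to0\quad\text{a.s.}\tag{3.4}$$
whenever $\xi_k$ is a function of $N$ and the errors of group $k$, with uniformly bounded conditional second moment.

Let $\zeta=(-u_*,1)'$, $w_j=x_j'\zeta$ and $v^2=\sum_{j\le n}w_j^2=|V_n\zeta|^2$. Since $u_k-u_*=\sum_{i=k}^K\sigma_iq^i$,

$$w_j=\begin{cases}1+O(q)&\text{at }(1,1)'\text{ in part (a)},\\ O(q)&\text{at }(1,0)'\text{ in part (a)},\\ \sigma_k\rho_kq^k(1+O(q))&\text{in group }k,\\ 0&\text{in part (c)}.\end{cases}\tag{3.5}$$

The remaining observations come from parts (b) and (c) of earlier stages. We call them *old*. There are at most $n_0\le\log\log N$ of them, and they have $|w_j|\le1$.

If $b=b_0(1,0)'+b_1\zeta$, then $|x_j'b-w_jb_1|\le|b_0|$. Looking first at part (c), and then at the first $n'$ observations, we get

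$$K\sqrt{n'}\,|b_0|\le|V_nb|,\qquad v|b_1|\le|V_nb|+\sqrt{n'}\,|b_0|\le2|V_nb|.\tag{3.6}$$

**LEMMA 3.2.** *Assume* (B.1). *Suppose that, almost surely, $\Omega_0$ occurs and $L_n=O(K)$ along the stages. Write $\hat b_n=b_0(1,0)'+b_1\zeta$. Then, almost surely,*

$$b_0=O((Kn')^{-1/2}),\qquad 2fv^2b_1=\sum_{j=1}^nw_j\operatorname{sign}(U_j)+o(vK^{1/2}),$$

*and $|R_n|\ge v^{-1}|\zeta'D_n(\hat b_n)|-2d_n$ in all large stages.*

**PROOF.** The first assertion follows from Theorem 2.1 and (3.6). By (2.11) and (2.12), $|R_n|=o(K^{1/2})$. Hence

$$2f\zeta'V_n^2\hat b_n-\zeta'S_n=\zeta'V_nR_n=o(vK^{1/2}).$$

Since $|\zeta'V_n^2\hat b_n-v^2b_1|\le|b_0|v\sqrt{n'}=o(v)$, the second assertion follows. The third follows from (2.12) and the Cauchy–Schwarz inequality. □

**PROOF OF THEOREM 3.1.** Take

$$N=\lceil N_*\rceil,\quad K=2\Big\lceil\frac{\epsilon\log N}{10\log(1/q)}\Big\rceil,\quad w=q^K,\quad\rho_k=q^{K-k},\quad m_k=m=\lceil Nw^{-3}\rceil.$$

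For odd $k$, use rule (i) of Lemma 3.1. For even $k$, use rule (ii) with $\tau=\mu/(4f)$. The ends of the stages are nonrandom, and they will be the $n_i$.

*The eigenvalues.* We have $w\asymp N^{-\epsilon/5}$, $n'\sim Km$ and $n=O(N^{1+4\epsilon/5})$. Consider a time $j$ between the end of part (a) of this stage and the end of part (a) of the next. If $N'\ge N$ pairs have been completed in parts (a), then $\lambda_j\ge N'/3$ and $j\le n+2N'+1$. Therefore $\lambda_j/j^{1-\epsilon}\to\infty$. Also $K\asymp\log n$, so Lemma 3.2 applies.

Since $N\le mw^3$, (3.5) gives $v^2=Kmw^2(1+O(q))$. By (3.6),

$$|z_j|=\sup_{|V_nb|\le1}x_j'b\le(K^2n')^{-1/2}+2|w_j|/v.$$

Hence

$$a_n^{-2}\le C\big(n^{-1/2}+(Kmw^3+N)v^{-3}\big)\le C(Km)^{-1/2}.\tag{3.7}$$

*The position of the estimator.* By the law of the iterated logarithm, part (a) and the old observations contribute $O((N\log\log N)^{1/2})$ to $\sum_jw_j\operatorname{sign}(U_j)$. This is $o(wKm^{1/2})$. Applying (3.4) to $\sigma_kZ_k$ and to $|Z_k|$, we get

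$$\sum_{j=1}^nw_j\operatorname{sign}(U_j)=wKm^{1/2}(\mu/2+O(q)).$$

By Lemma 3.2,

$$b_1=w^{-1}m^{-1/2}(\tau+O(q)),\qquad b_0=o(m^{-1/2}).$$

For small $q$, this and (3.6) prove the second assertion in (3.1). Moreover, throughout group $k$,

$$|m^{1/2}x_j'\hat b_n-\sigma_k\tau|\le C_1q,$$

where $C_1$ depends only on $F$.

*The fluctuation at this position.* Put $\xi_k=m^{-1/4}\sigma_kG_k(\sigma_k\tau m^{-1/2})$. Let $\omega_k$ be the sum of the oscillations of $m^{-1/4}G_k$ over the two nonrandom intervals $m^{-1/2}[\pm\tau-C_1q,\ \pm\tau+C_1q]$. By (3.2), $E\xi_k^2\le C$ and $E\omega_k^2\le Cq$. Group $k$ contributes at least

$$wm^{1/4}(\xi_k-Cq|\xi_k|-2\omega_k)$$

to $\zeta'W_n(\hat b_n)$. By Lemma 3.1 and (3.4), the groups together contribute at least $wm^{1/4}K(\nu/2-O(q^{1/2}))$. Fix $q$ so small that this exceeds $wm^{1/4}K\nu/4$.

At the two points of part (a), $|x_j'\hat b_n|\le Cw^{-1}m^{-1/2}\to0$. By (3.2), the supremum of each corresponding process $|G|$ over this range has second moment $O(Nw^{-1}m^{-1/2})=O(w^2m^{1/2})$. By Chebyshev's inequality, part (a) contributes $O(K^{1/2}wm^{1/4})$ in all large stages. The old observations contribute $O(\log\log N)$, which is negligible because $wm^{1/4}\ge(Nw)^{1/4}$. Part (c) contributes nothing. Thus

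$$\liminf K^{-1/2}m^{1/4}v^{-1}\zeta'W_n(\hat b_n)>0.$$

By (2.5), replacing $W_n$ by $D_n$ changes $v^{-1}\zeta'W_n(\hat b_n)$ by $O(d_n\log n)$, and $d_n\log n=o(m^{-1/4})$. Lemma 3.2 gives $\liminf K^{-1/2}m^{1/4}|R_n|>0$. By (3.7), $\liminf K^{-3/4}a_n|R_n|>0$. □

For the next proof we use the following theorem of Mason (1988). Let $\xi_i$ be i.i.d. uniform on $[0,1]$. Suppose that $h_N\downarrow0$, $Nh_N\uparrow\infty$ and $Nh_N/\log\log N\to\infty$. Then the functions

$$t\mapsto(2Nh_N\log\log N)^{-1/2}\sum_{i\le N}\big(I\{\xi_i\le h_Nt\}-h_Nt\big),\qquad0\le t\le1,$$

are almost surely relatively compact in the uniform norm. Their limit set consists of the absolutely continuous functions $y$ with $y(0)=0$ and $\int_0^1\dot y^2\le1$.

**PROOF OF THEOREM 3.2.** Take

$$K=\lceil\phi(N)\rceil,\qquad\rho_k=1,\qquad m_k=\lceil Nq^{-2k}/K\rceil,$$

and use rule (i) in every group. Note that $\min_km_k\to\infty$. We will choose $N$ below. Put

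$$\gamma_N=\frac\mu{4f}\Big(\frac{\phi(N)}N\Big)^{1/2},\qquad A_N=(8fN\gamma_N\log\log N)^{1/2},\qquad B_N=N\gamma_N^{1+\alpha}.$$

Let $G^{(N)}$ be the process $G$ formed from the first $N$ errors of part (a) at $(1,1)'$. Apply Mason's theorem on each side of the origin, after the probability integral transformation, with $h_N=3f\gamma_N$. Almost surely,

$$\limsup_{N\to\infty}\frac{G^{(N)}(\gamma_N)}{A_N}=1,\qquad
|G^{(N)}(\gamma_Nt)-G^{(N)}(\gamma_Nt')|\le\big(|t-t'|^{1/2}+o(1)\big)A_N,\tag{3.8}$$

uniformly for $t,t'\in[0,2]$ and for $t,t'\in[-2,0]$. The same holds for the errors at $(1,0)'$.

*The choice of $N$.* There are two cases.

Case 1: $B_N=o(A_N)$. Let $\tilde U$ be the median of the first $N$ errors at $(1,1)'$. Summing over these errors, put

$$T_N=\sum_i\big(\operatorname{sign}(U_i-\tilde U-\gamma_N)-\operatorname{sign}(U_i-\tilde U)\big)+2fN\gamma_N.$$

This depends only on differences between replicates. Almost surely, $\tilde U=O((N^{-1}\log\log N)^{1/2})=o(\gamma_N)$. By (B.1) and (3.8),

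$$T_N=G^{(N)}(\tilde U+\gamma_N)-G^{(N)}(\tilde U)+O(B_N)=G^{(N)}(\gamma_N)+o(A_N).$$

We end part (a) at the first $N\ge N_*$ with $T_N\ge A_N/2$. By (3.8), every stage ends almost surely.

Case 2: for some $\eta>0$, $B_N\ge\eta A_N$ for infinitely many $N$. We end part (a) at the first such $N\ge N_*$. In this case $N$ is nonrandom.

*The eigenvalues.* We have $n\le CK^2Nq^{-2K}$. With $j$ and $N'$ as in the preceding proof, $\lambda_j\ge N'/3$ and $j\le n+2N'+1$. Therefore

$$\log(\Lambda_j/\lambda_j)=O(K)=O(\phi(\lambda_j)).$$

Thus $L_j=O(\phi(\lambda_j))$ along all $j$, and $\Omega_0$ occurs. The upper limit in the theorem is finite by (2.2).

By (3.5), $v^2=2N(1+O(q))$. Since $N/3\le\lambda_n\le v^2$, we have $L_n=O(K)$ and

$$\Gamma(\phi(\lambda_n),\lambda_n)\asymp(A_N+B_N)/v,\qquad d_n=o(A_N/v).$$

By Lemma 3.2, it remains to prove that

$$\liminf|\zeta'D_n(\hat b_n)|/(A_N+B_N)>0.\tag{3.9}$$

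*The position of the estimator.* Since $\log\log N=o(K)$, the law of the iterated logarithm and (3.4) give

$$\sum_{j=1}^nw_j\operatorname{sign}(U_j)=(NK)^{1/2}(\mu+O(q)).$$

Since $n'\ge m_K$, Lemma 3.2 yields $b_1=\gamma_N(1+O(q))$ and $b_0=o(q^K\gamma_N)$. So at $(1,1)'$ the value of $x_j'\hat b_n$ is some $c_N=\gamma_N(1+O(q))$. For small $q$, its absolute value is at most $\gamma_N$ at $(1,0)'$, and at most $2q^k\gamma_N$ in group $k$.

*The remainder.* The contribution of the groups to $\zeta'D_n(\hat b_n)$ is at most

$$2\sum_kq^k\sup_{|c|\le2q^k\gamma_N}|G_k(c)|+C\sum_km_kq^k(q^k\gamma_N)^{1+\alpha}$$

in absolute value. The second sum is $O(B_N/K)$. By (3.2), the first has conditional mean $O((N\gamma_N/K)^{1/2})$. By Markov's inequality, it is at most $(N\gamma_N)^{1/2}=o(A_N)$ in all large stages.

The old observations contribute $o(A_N)$. By (3.5) and (3.8), the observations of part (a) at $(1,0)'$ contribute $O(q)(A_N+B_N)$. Therefore

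$$\zeta'D_n(\hat b_n)=(1+O(q))\big(G^{(N)}(c_N)-2Nr(c_N)\big)+O(q)(A_N+B_N).$$

In Case 1, the stopping rule and (3.8) give $G^{(N)}(c_N)\ge(1/2-O(q^{1/2}))A_N$, while $Nr(c_N)=o(A_N)$.

In Case 2, (3.2) and Chebyshev's inequality give

$$\sup_{|c|\le2\gamma_N}|G^{(N)}(c)|\le(N\gamma_N)^{1/2}(\log\log N)^{1/4}=o(B_N)$$

in all large stages. By (B.3), $N|r(c_N)|\ge B_N/C$, with $C$ depending only on $F$. Also $A_N\le B_N/\eta$.

In both cases, (3.9) holds when $q$ is small enough. □

Finally, we show that (B.2) cannot be omitted from Theorem 3.1. The proof uses the invariance argument of Pitman (1939).

**THEOREM 3.3.** *Let $F$ be double exponential. For any invariant design with $|x_j|\le1$ and $\mathrm P(\Omega_0)=1$,*

$$|V_n\hat b_n|=O_{\mathrm P}(1),\qquad|R_n|=O_{\mathrm P}\big(a_n^{-1}(\log n)^{1/2}+d_n\log n\big).$$

*If also $\lambda_n\ge n^{3/4}$ for large $n$, then neither assertion in* (3.1) *can hold along a nonrandom subsequence.*

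**PROOF.** Let $X(u)$ be the $n\times p$ design matrix produced by the errors $u\in\mathbb R^n$. When $\beta=0$, the responses equal the errors. So invariance means that $X(u+X(u)b)=X(u)$ for all $b$. The maps $T_bu=u+X(u)b$ therefore form a group. They preserve Lebesgue measure, because row $j$ of $X(u)$ depends only on $u_1,\dots,u_{j-1}$.

Let $\pi$ be the density of $U=(U_1,\dots,U_n)$. We work on the invariant set where $X(u)$ has rank $p$, whose probability tends to one. There $J(u)=\int\pi(T_bu)\,db$ is finite, positive and invariant. Let $g\ge0$ vanish off this set. Insert the factor $J(u)^{-1}\int\pi(T_bu)\,db=1$ in $\int g\pi$, and change variables from $u$ to $T_bu$. This gives

$$E\,g(U)=E\Big[J(U)^{-1}\int g(T_bU)\pi(T_bU)\,db\Big].\tag{3.10}$$

Put $h(u)=2f(\|u\|_1-\min_b\|T_bu\|_1)$. The function $b\mapsto h(T_bu)$ is convex with minimum zero, and $\pi(T_bu)$ is proportional to $e^{-h(T_bu)}$. Contracting by one half towards a minimizer shows that

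$$\int e^{-h(T_bu)/2}\,db\le2^p\int e^{-h(T_bu)}\,db.$$

By (3.10), the expectation of $e^{h(U)/2}$ over the set of rank $p$ is at most $2^p$. Hence $h(U)=O_{\mathrm P}(1)$.

Let $\tau=|V_n\hat b_n|$. When $\tau\ge1$, (2.3), (2.11) and $|V_n^{-1}\Psi_n(\hat b_n)|\le pd_n$ give

$$h(U)=2f\int_0^1\hat b_n'\Psi_n(t\hat b_n)\,dt=(2f^2+o(1))\tau^2\quad\text{a.s.}$$

So $\tau=O_{\mathrm P}(1)$. The bound for $R_n$ follows from Lemma 2.2 and (2.12). The last assertion follows because $\lambda_n\ge n^{3/4}$ implies $a_nd_n\le n^{-1/8}$. □

Identity (3.10) also holds for standard normal errors. If $\tilde b(u)$ is the error of the least squares estimator, then $\tilde b(T_bu)=\tilde b(u)+b$, and $\pi(T_bu)$ is proportional to $\exp(-|V_n(\tilde b(u)+b)|^2/2)$. So $V_n\tilde b(U)$ is exactly standard normal under any invariant design of full rank, as stated in the Introduction.

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits, *Advances in Neural Information Processing Systems*, **24**, 2312–2320.

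Arcones, M. A. (1998). Second order representations of the least absolute deviation regression estimator, *Ann. Inst. Statist. Math.*, **50**, 87–117.

Babu, G. J. (1989). Strong representations for LAD estimators in linear models, *Probab. Theory Related Fields*, **83**, 547–558.

Freedman, D. A. (1975). On tail probabilities for martingales, *Ann. Probab.*, **3**, 100–118.

He, X. and Shao, Q.-M. (1996). A general Bahadur representation of M-estimators and its application to linear regression with nonstochastic designs, *Ann. Statist.*, **24**, 2608–2630.

Horstein, M. (1963). Sequential transmission using noiseless feedback, *IEEE Trans. Inform. Theory*, **9**, 136–143.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression, arXiv:2107.02266.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles, *Ann. Math. Statist.*, **38**, 1323–1342.

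Knight, K. (1997). Some limit theory for $L_1$-estimators in autoregressive models under general conditions, *$L_1$-Statistical Procedures and Related Topics*, IMS Lecture Notes Monogr. Ser., **31**.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.*, **10**, 154–166.

Lane, A. (2020). Adaptive designs for optimal observed Fisher information, *J. Roy. Statist. Soc. Ser. B*, **82**, 1029–1058.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates, *Proceedings of the 36th Conference on Learning Theory*.

Mason, D. M. (1988). A strong invariance theorem for the tail empirical process, *Ann. Inst. H. Poincaré Probab. Statist.*, **24**, 491–506.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form, *Biometrika*, **30**, 391–421.

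van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, *Ann. Statist.*, **23**, 1779–1801.

Wu, W. B. (2007). M-estimation of linear models with dependent errors, *Ann. Statist.*, **35**, 495–521.
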